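# Size–Accuracy Trade-offs for Relaxing Credal Bayesian Networks to Probabilistic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A credal Bayesian network can be compiled once into a credal sum-product network (CSPN), which then bounds the maximum marginal probability ($\mathtt{MAR}_{\max}$) of any event in one pass. We study how tight these bounds can be for a given circuit size. We allow every smooth, decomposable CSPN that contains the network's distributions and assigns zero to impossible events.

For each fixed interval width, we give a polytree on $4n$ binary variables for which the best such circuit of size $s$ has worst-case ratio $\exp(\Theta(n/\log(s/n)))$ to the true value. This holds for all $s$ from a large multiple of $n$ to a small exponential. The lower bound is unconditional, and it persists when each query is answered by the best of $\exp(cn/\log(s/n))$ circuits, for a small constant $c>0$. The matching construction applies whenever the topological width, the number of states and the number of extreme tables per variable are bounded. If the roots of our polytree are unconstrained, every polynomial-size circuit reports at least $0.99$ for some event whose true maximum is $2^{-\Omega(\sqrt{n/\log n})}$. The lower bounds concern circuits compiled before the query is known, and we show that this restriction is necessary.

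## 1 Introduction

Safety guarantees derived from a probabilistic model should remain valid when its parameters are uncertain. Credal Bayesian networks (CrBNs) express this uncertainty by allowing each conditional distribution to range over a set. A guarantee is then an upper bound on $\mathtt{MAR}_{\max}$, the largest probability that any allowed network gives to a failure event.

Wijk, Wang and Kwiatkowska [2022] obtain such bounds by compilation. They turn the network into a circuit whose sum nodes carry its conditional distributions, and let different copies of a parameter take different values. The result is a CSPN, which can be maximized bottom-up for any event. Their bounds are close to exact on benchmarks. They tighten them by taking the best of several variable orderings, and suggest that restoring some equalities between copies would trade further computation for accuracy.

In this paper we determine how much accuracy a larger circuit can buy in the worst case. We consider all *relaxations*: smooth, decomposable CSPNs that contain the network's distributions and preserve its impossible events. They need not be deterministic or follow any ordering, and their credal sets are arbitrary. The *gap* of a relaxation is the largest factor by which it overestimates $\mathtt{MAR}_{\max}$. Our contributions are:

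(i) a binary polytree with $4n$ variables and root intervals $[\frac12-\epsilon,\frac12+\epsilon]$, on which every relaxation of size at most $s$ has gap at least $\exp(3k/10)$, where $k=\lfloor \epsilon n/(100\ln(s/(\epsilon n)))\rfloor$;

(ii) a bound of the same order for the best of any collection of fewer than $\exp(k/20)$ such relaxations;

(iii) for $\epsilon=\frac12$, a proof that every polynomial-size relaxation is almost vacuous on some event of maximum probability $2^{-\Omega(\sqrt{n/\log n})}$, an exponent that is optimal for this network; and

(iv) constructions, for networks of bounded topological width with bounded local models, which match the exponent in (i) up to a factor $O(\log(2/\epsilon))$ when $k\ge1$ and $s/n$ exceeds a fixed power of $2/\epsilon$.

For fixed $\epsilon$, the linear-size circuit of Wijk et al. therefore has gap $2^{\Theta(n)}$ on our network. Polynomial size saves only a factor $\Theta(\log n)$ in the exponent, and a constant gap requires size $2^{\Omega(n)}$. Yet each distribution in the network has a linear-size circuit, and our hard queries have closed-form answers.

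### 1.1 Related Work

CSPNs and their maximization algorithm are due to Mauá et al. [2017]. The closest work to ours is that of Wijk et al. [2022], which extends the interventional bounds of Wang et al. [2021]. It identifies the compiled bound with the exact value of a structurally enriched network. That describes the bound for one ordering, but leaves open how large the error can be and whether other circuits avoid it. We know of no earlier lower bound relating the size of a CSPN to its gap.

Credal network inference is NP-hard even on very simple graphs [Mauá et al., 2014]. However, it has a fully polynomial approximation scheme when the treewidth and the number of states are bounded [Mauá et al., 2012]. Our network lies in this class, so our results separate compilation to CSPNs from algorithms that treat each query afresh.

Unconditional lower bounds for decomposable circuits are known for exact or arbitrarily precise representation [Martens and Medabalimi, 2014; Bova et al., 2016] and for approximation [de Colnet and Mengel, 2020; Leland and Choi, 2025]. They exhibit one hard function or distribution, whereas here every member of the family is easy. From this literature we borrow the splicing of subcircuits at a shared node, which Wijk et al. also use.

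Untying a parameter lets an adversary choose it adaptively. This view is familiar from robust and parametric Markov models [Mannor et al., 2012; Quatmann et al., 2016]. Lemma 5 adapts the hypercontractive argument of Ben-Aroya et al. [2008] for random access codes. Our upper bound uses the standard device of solving small blocks exhaustively (see, e.g., Halldórsson [2000]). The main new step is Lemma 4, which turns an arbitrary small circuit into a strategy for the adversary.

## 2 Background

A CrBN $\mathcal N$ is a DAG with a closed convex set of distributions for each variable and each instantiation of its parents. Choosing one member of every set gives a Bayesian network. An *event* $e$ is an instantiation of some of the variables. We write $M(e)=\mathtt{MAR}_{\max}(\mathcal N,e)$ for its largest probability over these choices.

A CSPN $\mathcal S$ is a rooted DAG of sum nodes, product nodes and indicator leaves. Its *size* is its number of edges. The *scope* of a node is the set of variables whose indicators lie below it, and the root has all variables in its scope. The children of a sum node have equal scopes (smoothness), and those of a product node have disjoint scopes (decomposability).

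Each sum node $t$ has a nonempty closed set $K_t$ of probability vectors over its children. We call $t$ *free* if $K_t$ is the whole simplex. A *weight setting* picks one vector from each $K_t$ and defines a distribution.

Let $U(e)=\mathtt{MAR}_{\max}(\mathcal S,e)$ be the largest probability of $e$ over all weight settings. It is the root value of the following recursion [Mauá et al., 2017]. A leaf has value $0$ if it contradicts $e$ and $1$ otherwise. Product and sum nodes have values

$$U_t(e)=\prod_{u}U_u(e)\qquad\text{and}\qquad U_t(e)=\max_{\mathbf w\in K_t}\sum_u \mathbf w_uU_u(e),$$

respectively, where $u$ ranges over the children of $t$.

To *expand* a node is to add all its children if it is a product, and one child if it is a sum. Expanding from the root until only leaves remain gives a *complete subcircuit*. It is a tree whose leaves instantiate each variable exactly once. Drawing the children of sum nodes according to a weight setting samples from that setting's distribution, in whatever order the nodes are expanded.

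We use the Bonami–Beckner inequality in the following form [Ben-Aroya et al., 2008, Eq. (3)]. For $g:\{0,1\}^n\to\mathbb R$, let $\hat g(S)=\mathbb E_x[g(x)(-1)^{\sum_{j\in S}x_j}]$, with $x$ uniform. Then for $0\le\sigma\le1$,

$$\Big(\sum_{S\subseteq[n]}\sigma^{|S|}\hat g(S)^2\Big)^{1/2}\le\big(\mathbb E_x|g(x)|^{1+\sigma}\big)^{1/(1+\sigma)}.\tag{1}$$

## 3 Relaxations of Credal Bayesian Networks

Our running example is a sensor that reports a signal $X_i$ at times $i=1,\dots,n$. Its reading $Y_i$ is inverted when a hidden polarity bit $H_i$ equals $1$. A restart, indicated by $C_i=1$, resets the polarity at random.

**Definition 1.** Let $0<\epsilon\le\frac12$ and $p=\frac12+\epsilon$. The CrBN $\mathcal N_{n,\epsilon}$ has binary variables $C_i,H_i,X_i,Y_i$ for $i\in[n]$, specified as follows.

1. $C_i$ and $X_i$ are roots, each equal to $1$ with a probability in $[1-p,p]$.
2. $H_i$ is a fair coin if $C_i=1$, and equals $H_{i-1}$ otherwise. Here $H_0$ is the constant $0$.
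3. $Y_i=H_i\oplus X_i$.

The graph is a polytree of in-degree at most two. The case $\epsilon=\frac12$ allows arbitrary parametric interventions on the roots.

After a restart, each reading is a fair coin whatever the parameters are. But a circuit that branches on $H_i$ before $X_i$ can bias $X_i$ differently in the two branches, and so make a chosen reading appear with probability $p$. It can avoid this by choosing the bias first, at the price of remembering that choice. We will show that no circuit structure escapes this price.

### 3.1 Problem Definition

**Definition 2.** A CSPN $\mathcal S$ over the variables of $\mathcal N$ is a *relaxation* of $\mathcal N$ if:

- **(R1)** every distribution of $\mathcal N$ is a finite mixture of distributions of $\mathcal S$;
- **(R2)** $M(e)=0$ implies $U(e)=0$.

Its *gap* is the least $\Gamma$ such that $U(e)\le\Gamma M(e)$ for every event $e$.

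Condition (R1) gives the guarantee $U\ge M$. Condition (R2) is necessary for a finite gap.

The circuits of Wijk et al. satisfy both conditions. Giving equal values to all copies of each parameter shows (R1). For (R2), a complete subcircuit uses one parameter per variable, and these come from different credal sets, so they can be maximized together. Restoring equalities between copies by case distinction over the vertices of their credal set gives another relaxation, with the cases placed under a free sum node.

Our problem is to find the smallest gap of a relaxation of size at most $s$.

## 4 Lower Bounds via Adaptive Choice of Weights

We bound $U(e)$ from below by describing a player who tries to make $e$ happen. A *play* grows a complete subcircuit from the root, in any order. At each sum node $t$, the player names a vector in $K_t$, and a child is drawn from it. The player may use the whole history and private randomness.

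**Lemma 1.** *In any play, the resulting instantiation agrees with $e$ with probability at most $U(e)$.*

*Proof.* Consider the product of $U_t(e)$ over the current unexpanded nodes, including leaves. It starts at $U(e)$. Expanding a product node preserves it, and expanding a sum node cannot increase its conditional expectation. After boundedly many steps it is the indicator of agreement with $e$. ∎

### 4.1 A Distribution of Hard Events

Fix an integer $1\le k\le n$ and a number $0<\rho\le p$. Divide $[n]$ into consecutive *segments* $I_1,\dots,I_k$, each of length at least $\lfloor n/k\rfloor$. Let $i_a$ be the first position of $I_a$, and let $c\in\{0,1\}^n$ have ones exactly at $i_1,\dots,i_k$. For $J\subseteq[n]$ and $y\in\{0,1\}^J$, define

$$e_{J,y}=(C=c,\ Y_J=y).$$

The distribution $\mathcal Q_{k,\rho}$ puts each position in $J$ independently with probability $\rho$, and then draws $y$ uniformly.

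**Lemma 2.** *Let $\gamma=(1-p)/p$ and $m_a=|J\cap I_a|$, with the convention $0^0=1$. Then*

$$M(e_{J,y})=p^{n+|J|}B_J,\qquad\text{where } B_J=\prod_{a=1}^k\frac{1+\gamma^{m_a}}2.$$

*Moreover,*

$$\mathbb E B_J\le\Big(\frac{1+\exp(-2\epsilon\rho\lfloor n/k\rfloor/p)}2\Big)^k.$$

*Proof.* The largest probability of $C=c$ is $p^n$. Given $C=c$, the segments are independent and use separate parameters. Segment $a$ contributes $\frac12(\prod_j x_j+\prod_j(1-x_j))$, where $j$ ranges over $J\cap I_a$ and $x_j=\Pr(X_j=y_j)$.

This expression is multilinear, so it is maximized with every $x_j$ at an endpoint. If $i$ of them equal $1-p$, it equals $p^{m_a}(\gamma^i+\gamma^{m_a-i})/2$. This is largest at $i=0$, because $(1-\gamma^i)(1-\gamma^{m_a-i})\ge0$.

Finally, the $m_a$ are independent, and $\mathbb E\gamma^{m_a}=(1-2\epsilon\rho/p)^{|I_a|}$. ∎

A player who knew each polarity before choosing the biases would achieve $p^{n+|J|}$. We show that a small circuit allows nearly this much.

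### 4.2 Skeletons of Subcircuits

Fix a CSPN of size at most $s$ that satisfies (R2) for $\mathcal N_{n,\epsilon}$. It has at least $4n$ leaves, so $s\ge 4n$.

**Definition 3.** A node *holds* segment $a$ if its scope contains $H_{i_a}$ and, for every $j\in I_a$, at least one of $X_j,Y_j$. A product node *resolves* $a$ if it holds $a$ and none of its children does.

In a complete subcircuit, the nodes holding $a$ form a path from the root. This path cannot end at a leaf, whose scope is one variable. By smoothness, it cannot end at a sum node. So the subcircuit contains exactly one node $t_a$ that resolves $a$.

Call a complete subcircuit *admissible* if it has $C=c$ and each of its sum edges has positive weight in some allowed vector. It visits each node at most once, so a single weight setting gives it positive probability. By (R2), its instantiation is possible in the network. Hence

$$X_j\oplus Y_j=H_{i_a}\qquad\text{for all }j\in I_a.\tag{2}$$

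**Lemma 3.** *If $t$ resolves $a$, all admissible subcircuits containing $t$ give $H_{i_a}$ the same value.*

*Proof.* Let $u$ be the child of $t$ whose scope contains $H_{i_a}$. Since $u$ does not hold $a$, its scope omits both $X_j$ and $Y_j$ for some $j\in I_a$.

Let $T,T'$ be admissible subcircuits containing $t$. Replace the part of $T$ below $u$ by the corresponding part of $T'$. The result is admissible, and takes $H_{i_a}$ from $T'$ and $X_j,Y_j$ from $T$. Applying (2) to it and to $T$ proves the claim. ∎

Denote this value by $h_a(t)$. Set it to $0$ if no admissible subcircuit contains $t$.

We grow subcircuits in *phases*. Phase $0$ starts at the root and expands every non-resolving internal node that it meets. It stops at leaves and at a set $R_1$ of resolving nodes. For $i=1,\dots,k$, phase $i$ expands the nodes of $R_i$ and continues in the same way, stopping at leaves and at a new set $R_{i+1}$ of resolving nodes. A complete subcircuit has at most $k$ resolving nodes, so $R_{k+1}=\emptyset$.

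The *skeleton* of the subcircuit is $\tau=(R_1,\dots,R_k)$. It is determined by the set $\{t_1,\dots,t_k\}$, since one of these nodes is a proper ancestor of another exactly when its scope strictly contains the other's. The number $D$ of possible skeletons therefore satisfies

$$D\le s^k\qquad\text{and}\qquad D\le\sum_{i\le k}\binom si\le(3s/k)^k.\tag{3}$$

### 4.3 Switching Between Weight Settings

A *scenario* $\omega$ consists of a weight setting and a vector $\xi(\omega)\in\{0,1\}^n$. In our application, $\xi_j$ is the value towards which $X_j$ is biased.

Let $\pi$ be any distribution on finitely many scenarios. Let $P$ be the law of drawing $\omega\sim\pi$ and then a complete subcircuit $T$ under the weights of $\omega$. Define the event

$$A_J=\{C=c,\ X_J=\xi_J\}.$$

Our player redraws the scenario at the start of each phase. It conditions on the skeleton so far, and on the biases pointing in the desired direction in all segments resolved so far. The following lemma measures what this gains.

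**Lemma 4.** *For every $J$ and every skeleton $\tau$, there is a function $q_{J,\tau}\ge0$ on $\{0,1\}^J$ with $\sum_yq_{J,\tau}(y)\le1$ such that, for all $y$,*

$$U(e_{J,y})\ge\sum_\tau\frac{P(\tau,\ A_J,\ Y_J=y)}{q_{J,\tau}(y)}.$$

*The sum is over skeletons with positive numerator, and for these the denominator is positive.*

*Proof.* Fix $J$ and $\tau$. For $j\in J\cap I_a$, the *proxy* of $j$ is $X_j$ if $X_j$ lies in the scope of $t_a$, and $Y_j$ otherwise. In both cases the proxy lies in that scope, so its leaf is reached only after $t_a$ is expanded.

The *favoured value* of the proxy under $\omega$ is $\xi_j(\omega)$ in the first case, and $\xi_j(\omega)\oplus h_a(t_a)$ in the second. By (2) and Lemma 3, in an admissible subcircuit with skeleton $\tau$,

$$\text{the proxy of $j$ has its favoured value}\iff X_j=\xi_j(\omega).\tag{4}$$

Call a phase *clean for $\omega$* if all $C$-leaves that it reaches agree with $c$, and all proxies that it reaches have their favoured values. Let $\kappa_i(\omega)$ be the probability that phase $i$, run with the weights of $\omega$ from $R_i$ (from the root if $i=0$), is clean for $\omega$ and stops at $R_{i+1}$. This depends on $\tau$ only through $R_1,\dots,R_{i+1}$, and it does not depend on $y$.

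Let $J_i$ be the set of positions of $J$ whose segments are resolved in $R_i$. The sets $J_1,\dots,J_k$ partition $J$. Put $\chi_0=1$. For $i\ge1$, let $\chi_i(\omega)$ be the indicator that $\xi_j(\omega)\oplus h_a(t_a)=y_j$ for every $j\in J_i$, where $a$ is the segment of $j$. Define

$$\alpha_i=\sum_\omega\pi(\omega)\prod_{l<i}\chi_l(\omega)\kappa_l(\omega),\qquad
\beta_i=\sum_\omega\pi(\omega)\chi_i(\omega)\prod_{l<i}\chi_l(\omega)\kappa_l(\omega).$$

Then $1=\beta_0\ge\alpha_1\ge\beta_1\ge\dots\ge\beta_k\ge\alpha_{k+1}$. Under a fixed scenario, (4) shows that all phases are clean exactly when $A_J$ holds. Hence

$$\alpha_{k+1}=P(\tau,\ A_J,\ Y_J=y).$$

Set $q_{J,\tau}(y)=\prod_{i=1}^k\beta_i/\alpha_i$, with $0/0=0$. The number $\alpha_i$ depends on $y$ only through $y_{J_1},\dots,y_{J_{i-1}}$. The number $\beta_i$ depends in addition on $y_{J_i}$, and its sum over $y_{J_i}$ is $\alpha_i$. Summing out $y_{J_k},\dots,y_{J_1}$ in turn gives $\sum_yq_{J,\tau}(y)\le1$.

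Now consider the following play for $e_{J,y}$. At the start of phase $i$, the player knows $R_1,\dots,R_i$, and hence the functions $\chi_0,\dots,\chi_i$ and $\kappa_0,\dots,\kappa_{i-1}$. It draws a fresh scenario $\omega_i$, choosing $\omega$ with probability

$$\frac1{\beta_i}\,\pi(\omega)\chi_i(\omega)\prod_{l<i}\chi_l(\omega)\kappa_l(\omega),$$

and uses its weights throughout the phase. If $\beta_i=0$, it plays arbitrarily.

Given any past with these $R_1,\dots,R_i$, and provided $\beta_i>0$, phase $i$ is clean for $\omega_i$ and stops at $R_{i+1}$ with probability $\alpha_{i+1}/\beta_i$. So if $\alpha_{k+1}>0$, the play has skeleton $\tau$, with each phase clean for its own scenario, with probability

$$\prod_{i=0}^k\frac{\alpha_{i+1}}{\beta_i}=\frac{\alpha_{k+1}}{q_{J,\tau}(y)}.$$

Such a play produces an admissible subcircuit. The proxy of each $j\in J\cap I_a$ is reached in a phase $i$ with $j\in J_1\cup\dots\cup J_i$. The scenario of that phase satisfies $\xi_j(\omega_i)=y_j\oplus h_a(t_a)$. By (4), (2) and Lemma 3, we get $Y_j=y_j$. Thus the play agrees with $e_{J,y}$. Summing over $\tau$ and applying Lemma 1 completes the proof. ∎

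### 4.4 Bounding the Gap

We can view $q_{J,\tau}$ as a prediction of $\xi_J$ from the skeleton. The next lemma, proved in Appendix A.1, says that such a prediction is little better than a uniform guess when there are few skeletons.

**Lemma 5.** *Let $\xi$ be uniform on $\{0,1\}^n$, and let $\tau$ be a jointly distributed variable with at most $D$ values. Let $J$ be independent of $(\xi,\tau)$, with $\Pr(S\subseteq J)\le\sigma^{|S|}$ for all $S$, where $0<\sigma\le1$. If each $q_{J,\tau}$ is a nonnegative function on $\{0,1\}^J$ with sum at most $1$, then*

$$\mathbb E\Big[\big(2^{|J|}q_{J,\tau}(\xi_J)\big)^{1/2}\Big]\le D^\sigma.$$

**Proposition 1.** *Every relaxation of $\mathcal N_{n,\epsilon}$ satisfies*

$$\mathbb E_{\mathcal Q_{k,\rho}}\Big[\big(p^{n+|J|}/U(e_{J,y})\big)^{1/2}\Big]\le D^{\rho/p}.$$

*Proof.* Draw $\xi$ uniformly, and consider the Bayesian network with $\Pr(X_j=\xi_j)=\Pr(C_j=c_j)=p$ for all $j$. By (R1), its distribution is a mixture of those given by weight settings. Draw a setting from this mixture. This defines $\pi$ and $P$.

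Put $Z=X\oplus\xi$. Under $P$, the three variables $\xi$, $Z$ and $(C,H)$ are independent, and the bits of $Z$ are independently $0$ with probability $p$. Also $A_J=\{C=c,\ Z_J=0\}$, so $P(A_J)=p^{n+|J|}$.

Define $P^*$ by drawing $J$ as in $\mathcal Q_{k,\rho}$ and then $(\omega,T)$ from $P(\cdot\mid A_J)$. Given $J$, the vector $Y_J=\xi_J\oplus H_J$ is uniform. So $(J,Y_J)$ has law $\mathcal Q_{k,\rho}$, and

$$P(\tau,\ A_J,\ Y_J=y)=p^{n+|J|}\,2^{-|J|}\,P^*(\tau\mid J,\ Y_J=y).$$

Let $W=2^{|J|}q_{J,\tau}(Y_J)$. Lemma 4 now reads

$$U(e_{J,y})/p^{n+|J|}\ge\mathbb E^*[W^{-1}\mid J,\ Y_J=y].$$

The map $x\mapsto x^{-1/2}$ is decreasing and convex. By Jensen's inequality, the expectation in the statement is therefore at most $\mathbb E^*[W^{1/2}]$.

To bound this, write

$$P^*(J,\omega,T)=\Pr(J)\,p^{-|J|}\,\mathbf 1[Z_J=0]\;P(\omega,T\mid C=c)$$

and condition on $Z=z$. Then $J$ is independent of $(\omega,T)$, and $\xi$ is still uniform. The set $J$ contains no position with $z_j=1$. It contains each other position independently with probability

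$$\frac{\rho/p}{1-\rho+\rho/p}\le\frac\rho p.$$

Finally, by Lemma 3, $Y_J$ differs from $\xi_J$ by a shift determined by $J$ and $\tau$. Lemma 5 gives $\mathbb E^*[W^{1/2}\mid Z=z]\le D^{\rho/p}$ for every $z$ of positive probability. ∎

**Theorem 1.** *Let $0<\epsilon\le\frac12$ and $s\ge n$, and suppose that*

$$k=\Big\lfloor\frac{\epsilon n}{100\ln(s/(\epsilon n))}\Big\rfloor\ge1.$$

*(a) Every relaxation of $\mathcal N_{n,\epsilon}$ of size at most $s$ has gap at least $\exp(3k/10)$.*

*(b) For any collection of fewer than $\exp(k/20)$ such relaxations, there is one event $e$ on which all of them return more than $\exp(3k/20)\,M(e)$.*

*Proof.* Let $\ell=\ln(s/(\epsilon n))\ge\ln2$ and $\rho=p/(80\ell)$. Since $k\ge\epsilon n/(200\ell)$ and $\ln\ell\le\ell-1$,

$$\ln(3s/k)\le\ell+\ln(600\ell)\le2\ell+5.4\le10\ell.$$

Also $\lfloor n/k\rfloor\ge80\ell/\epsilon$. By (3) and Lemma 2,

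$$D^{2\rho/p}\le\exp(k/4),\qquad \mathbb EB_J\le\Big(\frac{1+\exp(-2)}2\Big)^k\le\exp(-0.55k).\tag{5}$$

Let $G=p^{n+|J|}/U(e_{J,y})$, so that $M/U=GB_J$. Hölder's inequality and Proposition 1 give

$$\mathbb E\big[(M/U)^{1/3}\big]\le\big(\mathbb EG^{1/2}\big)^{2/3}(\mathbb EB_J)^{1/3}\le\big(D^{2\rho/p}\,\mathbb EB_J\big)^{1/3}\le\exp(-k/10).$$

This proves (a). By Markov's inequality, a given relaxation has $U\le\exp(3k/20)M$ with probability at most $\exp(-k/20)$. The distribution $\mathcal Q_{k,\rho}$ does not depend on the circuit, so a union bound proves (b). ∎

Part (b) covers a search over orderings whose candidates are chosen independently of the query and compile to size at most $s$. The proof also shows that the error is typical under $\mathcal Q_{k,\rho}$: a circuit avoids it only with probability exponentially small in $k$.

For unconstrained roots, containment of the network can be replaced by mere validity of the bounds.

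**Corollary 2.** *For $\epsilon=\frac12$, Theorem 1(a) holds for every CSPN of size at most $s$ with $U(e)\ge M(e)$ for all events $e$.*

*Proof.* If (R2) fails, the gap is infinite, so assume it holds. For each $\xi$ we have $U(C=c,X=\xi)=1$. Choose a weight setting that attains this value, and draw $\xi$ uniformly. Then $P(A_J)=1$ for all $J$.

Take $\rho$ as in Theorem 1, draw $J$ independently, and define $W$ as before. Lemma 4, Jensen's inequality and Lemma 5 give

$$\mathbb E_{\mathcal Q_{k,\rho}}U\ge\mathbb E[W^{-1}]\ge(\mathbb EW^{1/2})^{-2}\ge D^{-2\rho}.$$

Since $\mathbb E_{\mathcal Q_{k,\rho}}M=\mathbb EB_J$, the claim follows from (5). ∎

A large ratio might be harmless if both probabilities were tiny. For unconstrained roots, the additive error can also be close to $1$.

**Theorem 3.** *Let $0<\delta<1$. Every relaxation of $\mathcal N_{n,1/2}$ of size at most $s$ has an event $e$ with*

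$$U(e)\ge1-\delta\quad\text{and}\quad M(e)\le2^{1-k/4},\qquad\text{where } k=\Big\lfloor\sqrt{\delta n/(8\ln s)}\Big\rfloor.$$

*Proof.* If $k=0$, take the empty instantiation. Otherwise take $\rho=k/n$. By Proposition 1 and (3),

$$\mathbb E[U^{-1/2}-1]\le s^{k^2/n}-1\le\exp(\delta/8)-1<\delta/4.$$

The variable $U^{-1/2}-1$ is nonnegative, and it exceeds $\delta/2$ when $U<1-\delta$. Hence $\Pr(U<1-\delta)<\frac12$.

Since $\rho\lfloor n/k\rfloor\ge\frac12$, Lemma 2 gives $\mathbb EM\le((1+\exp(-1/2))/2)^k\le2^{-k/4}$. Hence $\Pr(M>2^{1-k/4})\le\frac12$. Some event avoids both failures. ∎

### 4.5 Tightness of the Lower Bounds

We now give matching constructions, with proofs in the Appendix.

Consider a CrBN with topological order $V_1,\dots,V_N$ and at most $d$ states per variable. Its $i$th *frontier* $F_i$ consists of those of $V_1,\dots,V_i$ that have a child after $V_i$. The order has *width* $w$ if each frontier has at most $w$ instantiations.

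If the local credal sets are polytopes, a *vertex table* of a variable chooses one vertex for each instantiation of its parents. The network is *$\eta$-narrow*, for $0<\eta\le1$, if every local credal set has a member $\theta^0$, its centre, such that all members $\theta$ satisfy $|\theta-\theta^0|\le\eta\theta^0$ entrywise.

**Theorem 4.** *Suppose that the order has width $w$, the local credal sets are polytopes, and each variable has at most $v$ vertex tables, where $v\ge2$.*

*(a) For every integer $b\ge1$, there is a relaxation of size $O(Nwd\,v^b)$ with gap at most $w^{\lceil N/b\rceil-1}$.*

*(b) If the network is $\eta$-narrow, then for every integer $r\ge5$ there is a relaxation of size $O(Nwd\,(2v/\eta)^r)$ with gap at most $(2w)^{\lceil N/b\rceil}$, where $b=\lfloor r/(5\eta)\rfloor$.*

In (a), the circuit commits to the parameters of $b$ consecutive variables at a time. In (b), it commits only to a sparse random subset of them, which allows longer blocks.

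**Corollary 5.** *There is an absolute constant $c_0$ with the following property. If $s\ge n(2/\epsilon)^{c_0}$ and the integer $k$ of Theorem 1 is at least $1$, then the smallest gap $\Gamma^*$ of a relaxation of $\mathcal N_{n,\epsilon}$ of size at most $s$ satisfies*

$$\Omega\Big(\frac{\epsilon n}{\log(s/n)}\Big)\le\log\Gamma^*\le O\Big(\frac{\epsilon\log(2/\epsilon)\,n}{\log(s/n)}\Big),$$

*with absolute implied constants. In particular, for fixed $\epsilon$ we have $\log\Gamma^*=\Theta(n/\log(s/n))$ in this range.*

*Proof.* The lower bound is Theorem 1(a), since $\ln(s/(\epsilon n))\le2\ln(s/n)$.

The order $C_1,H_1,X_1,Y_1,C_2,\dots$ has width $4$, and the network is $2\epsilon$-narrow with $d=v=2$. Apply Theorem 4(b) with $r=\lfloor\ln(s/n)/(2\ln(2/\epsilon))\rfloor$. For large enough $c_0$ we have $r\ge5$, and the size $O(n\sqrt{s/n})$ is at most $s$. The logarithm of the gap is $O(1+\epsilon n/r)$, and $k\ge1$ lets us absorb the additive constant. ∎

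The square root in Theorem 3 is also correct for our network.

**Proposition 2.** *For every integer $m\ge1$, the network $\mathcal N_{n,1/2}$ has a relaxation of size $O(n^42^m)$ such that, for all events $e$ and integers $k\ge1$,*

$$M(e)\le2^{-k}\quad\Longrightarrow\quad U(e)\le\exp\Big(-\frac{k^2}{2(n/m+k)}\Big).$$

For $s\ge n^5$ and $n$ large, we may take $m=\Theta(\log s)$. The returned bound is then small once $k$ is a large multiple of $1+\sqrt{n/\log s}$.

Finally, the lower bounds cannot extend to circuits built for a known query.

**Proposition 3.** *For every CrBN with an order of width $w$ and every event $e$, there is a relaxation of size $O(Nwd)$ with $U(e)=M(e)$.*

This circuit uses the value $M(e)$ in its definition, so it does not give an algorithm. It explains why Theorem 1(b) must limit the number of circuits. In particular, our results do not cover an exhaustive search over all orderings for each query.

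## 5 Conclusions

For each fixed interval width, we have determined the trade-off between size and worst-case gap for CSPN relaxations of a binary polytree, up to a constant factor in the exponent. The matching construction shows that the trade-off is no worse for any network with bounded topological width and bounded local models. The lower bound holds for arbitrary circuit structure and arbitrary credal sets at the sum nodes. Hence no improvement to the compiler can make a polynomial-size relaxation accurate on all queries. Tight guarantees require either further assumptions on the network or query-specific work beyond one bottom-up pass.

Three questions remain. The dependence on $\epsilon$ is open by a factor $\log(2/\epsilon)$. We have not determined the best dependence on the width. Finally, Lemma 3 uses deterministic nodes, and we do not know whether the same trade-off holds when all conditional probabilities are bounded away from zero.

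## A Proofs

### A.1 Proof of Lemma 5

Fix a value of $\tau$ with probability $\mu_\tau>0$. Let $g$ be the density of $\xi$ given $\tau$, relative to the uniform distribution. Then $\mathbb Eg=1$ and $0\le g\le1/\mu_\tau$.

For a fixed $J$, let $\nu_J$ be the law of $\xi_J$ given $\tau$. Cauchy–Schwarz and Parseval's identity give

$$\sum_x\nu_J(x)\big(2^{|J|}q_{J,\tau}(x)\big)^{1/2}\le\Big(2^{|J|}\sum_x\nu_J(x)^2\Big)^{1/2}=\Big(\sum_{S\subseteq J}\hat g(S)^2\Big)^{1/2}.$$

By concavity of the square root and (1), the average of this over $J$ is at most

$$\Big(\sum_S\sigma^{|S|}\hat g(S)^2\Big)^{1/2}\le(\mathbb Eg^{1+\sigma})^{1/(1+\sigma)}\le\mu_\tau^{-\sigma/(1+\sigma)}\le\mu_\tau^{-\sigma}.$$

Averaging over $\tau$ gives at most $\sum_\tau\mu_\tau^{1-\sigma}\le D^\sigma$, again by concavity. ∎

### A.2 Proof of Theorem 4

Note that $F_0=F_N=\emptyset$, that the parents of $V_i$ lie in $F_{i-1}$, and that $F_i\subseteq F_{i-1}\cup\{V_i\}$. Divide the order into $L=\lceil N/b\rceil$ blocks of at most $b$ consecutive variables. Each block has an *entry* sum node for each state of the frontier that precedes it. The root is the entry node of the first block.

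For a choice $\phi$ of conditional tables for the variables of a block, build a *track* as follows. It has a sum node $(i,f)$ for each $V_i$ in the block and each state $f$ of $F_{i-1}$, with fixed weights $\phi_i(\cdot\mid f)$. The child for value $x$ is the product of the indicator of $V_i=x$ and the node $(i+1,f')$, where $f'$ is the state of $F_i$ determined by $f$ and $x$. At the end of the block, the next entry node for $f'$ replaces $(i+1,f')$. After $V_N$ this factor is omitted. A track has $O(wd)$ edges per variable.

Fix an event $e$. Let $Q_{l,\phi}(f,f')$ be the probability under $\phi$ that block $l$, entered in state $f$, agrees with $e$ and leaves in state $f'$. Let $u_l(f)$ be the value of its entry node, and put $u_{L+1}=1$.

**(a)** Build one track for each choice $\phi$ of vertex tables. Make the entry node for $f$ free, with the first node for $f$ of each track as its children.

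Selecting the same track at all entry nodes of each block reproduces any network made of vertex tables. By multilinearity, all other allowed networks are mixtures of these. This proves (R1). Moreover,

$$u_l(f)=\max_\phi\,(Q_{l,\phi}u_{l+1})(f)\le w\max_{\phi,f'}Q_{l,\phi}(f,f')\,u_{l+1}(f').\tag{6}$$

The factor $w$ is not needed in the last block. Iterating gives tables $\phi^1,\dots,\phi^L$ and states $f_0,\dots,f_L$ with

$$U(e)\le w^{L-1}\prod_lQ_{l,\phi^l}(f_{l-1},f_l).$$

The product is the probability, in one allowed network, that $e$ holds and these frontier states occur. It is therefore at most $M(e)$. This proves the gap bound, and with it (R2).

**(b)** Let $\phi_i^0$ be the table of centres of $V_i$. For a vertex table $\phi_i$, define the *stretched* table

$$\phi_i^*=\phi_i^0+(\phi_i-\phi_i^0)/\eta.$$

Its rows sum to $1$, and $0\le\phi_i^*\le2\phi_i^0$ entrywise. Also $\phi_i=(1-\eta)\phi_i^0+\eta\phi_i^*$.

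Let $S$ contain each position of the block independently with probability $\eta$. Write $\phi[S]$ for the tables that equal $\phi_i^*$ on $S$ and $\phi_i^0$ elsewhere. By multilinearity, the distribution of the block under $\phi$ is the average of its distributions under $\phi[S]$.

Build a track for every pair $(S,\phi_S)$ with $|S|\le r$, using the tables $\phi[S]$. The number of tracks is at most

$$\sum_{i\le r}\binom biv^i\le(v/\eta)^r(1+\eta)^b\le(2v/\eta)^r.$$

If $\Pr(|S|>r)>0$, add one *overflow* circuit. It is like a track, but it draws $S$ conditioned on $|S|>r$, one position at a time. For this it needs only fixed weights and a counter capped at $r+1$. Outside $S$ it uses the centre table. At each position in $S$, a free sum node chooses a stretched table. It has $O(wdvr)$ edges per variable, which is within the stated size.

The children of an entry node are the corresponding first nodes of the tracks and of the overflow circuit. For each choice $\phi$ of vertex tables, consider the vector that puts weight $\Pr(S)$ on $(S,\phi_S)$ for each $|S|\le r$, and weight $\Pr(|S|>r)$ on the overflow circuit. The credal set of the entry node is the convex hull of these at most $v^b$ vectors. Choosing the vector for $\phi$, and choosing $\phi_i^*$ throughout the overflow circuit, reproduces the block under $\phi$ exactly. This proves (R1).

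Under the vector for $\phi$, the tracks contribute at most $(Q_{l,\phi}u_{l+1})(f)$ to the entry node. Since $\phi_i^*\le2\phi_i^0$, the overflow circuit contributes at most

$$\mathbb E\big[2^{|S|}\mathbf 1[|S|>r]\big]\,(Q_{l,\phi^0}u_{l+1})(f).$$

The first factor is at most

$$2^{-r}\,\mathbb E4^{|S|}\le2^{-r}(1+3\eta)^b\le2^{-r}\exp(3r/5)\le1.$$

The matrix $Q_{l,\phi^0}$ is a convex combination of the matrices $Q_{l,\phi}$. Hence $u_l(f)\le2\max_\phi(Q_{l,\phi}u_{l+1})(f)$. Iterating as in (6) gives $U(e)\le(2w)^LM(e)$, which also proves (R2). ∎

### A.3 Proof of Proposition 2

For $\epsilon=\frac12$, a choice of vertex tables fixes $C$ and $X$. The value of $C$ cuts $[n]$ into an initial stretch with $H=0$, possibly empty, followed by intervals that each begin with a restart.

For such an interval $I$, let $M_I(e)\in\{0,\frac12,1\}$ be the largest probability, over values of $X_I$, that the variables of $I$ agree with $e$. The initial stretch has a similar factor in $\{0,1\}$. Then $M(e)$ is the maximum, over all cuts, of the product of these factors.

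The circuit uses free sum nodes to choose the end of each successive piece. Each choice leads to the product of a circuit for that piece and the circuit for the remaining positions. This takes $O(n^2)$ edges besides those of the pieces. The initial stretch is represented exactly, with one free choice per position.

For an interval $I$, divide $I$ into $g_I=\lceil|I|/m\rceil$ windows of length at most $m$. Its circuit proceeds in four steps:

1. Draw a window uniformly.
2. Choose $X$ on that window freely.
3. Draw the fair polarity bit.
4. Choose each remaining $X_j$ freely, and output the implied values of all variables of $I$.

This takes $O(n^22^m)$ edges per interval, so the total size is $O(n^42^m)$. Consistent choices reproduce every network made of vertex tables, and every complete subcircuit gives a possible instantiation. Hence (R1) and (R2) hold.

If $M_I(e)=0$, the circuit for $I$ has value $0$. If $M_I(e)=\frac12$, then $e$ instantiates $H_j$ or $Y_j$ for some $j\in I$. When the window containing $j$ is drawn, at most one polarity agrees with $e$. The value is thus at most $1-1/(2g_I)$.

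Suppose that $M(e)\le2^{-k}$. Every cut with nonzero value has at least $k$ intervals with $M_I(e)=\frac12$. For any $k$ of them we have $\sum g_I\le n/m+k$, so $\sum1/g_I\ge k^2/(n/m+k)$ by Cauchy–Schwarz. The value of the cut is at most $\exp(-\sum1/(2g_I))$, which gives the claim. ∎

### A.4 Proof of Proposition 3

Form a layered graph whose nodes in layer $i$ record the state of $F_i$ and whether $V_1,\dots,V_i$ contradict $e$. Its edges are the values of the next variable that have positive upper conditional probability. Every full path is a possible instantiation, since its parameters come from different credal sets.

Let $\mathcal S_e$ be the part of this graph that lies on full paths agreeing with $e$. Turn it into a CSPN as in A.2, but with free sum nodes. Define $\mathcal S_{\neg e}$ in the same way from the paths contradicting $e$. Both have size $O(Nwd)$.

Every allowed network is a Markov chain on the layered graph, and it remains one after conditioning on the final node. So its conditional distributions given $e$ and given $\neg e$, when defined, belong to $\mathcal S_e$ and $\mathcal S_{\neg e}$ respectively.

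Join the two circuits by a root sum node with weights $(\alpha,1-\alpha)$, where $0\le\alpha\le M(e)$. If one of them is empty, use the other alone. The result satisfies (R1) and (R2), and $U(e)=M(e)$. ∎
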